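# Optimal Sobolev Norm Rates of Every Order for Regularized Least Squares, via Wavelets of Infinite Order on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for kernel methods are stated in the power spaces of an integral operator, and they acquire a concrete meaning when these spaces are Sobolev spaces. On a domain with boundary, this identification has been available only over a bounded range of smoothness. We remove the restriction. On every bounded Lipschitz domain we construct one orthonormal basis of smooth, rapidly decaying wavelets that characterizes the Besov spaces of all positive orders, with no boundary conditions. In particular, the spaces $W^{s,2}(\Omega)$, $s\ge0$, form a single Hilbert scale after equivalent renorming. The basis yields one kernel for which vector-valued ridge regression is minimax optimal in $W^{t,q}$ over $W^{s,q}$ for all $0\le t<s<\infty$ and $1\le q\le\infty$. This holds for every design density bounded above and below, with constants independent of the output space. We also determine how much smoothness spectral algorithms can exploit with the best kernel whose hypothesis space is $W^{m,2}$. For design densities of class $C^a$, the threshold is $2m+a$.

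## 1 Introduction

The rates of kernel regression are well understood when smoothness is measured by the kernel itself. Less is known when it is measured by derivatives. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $\mathcal Y$ a separable Hilbert space. From independent copies $(x_l,y_l)_{l=1}^n$ of a pair $(X,Y)\in\Omega\times\mathcal Y$, we wish to estimate $F_*(x)=\mathbb E[Y\mid X=x]$. The regularized least-squares (RLS) estimator is

$$\hat F_\lambda=\operatorname*{argmin}_{F\in\mathcal G}\ \frac1n\sum_{l=1}^n\|y_l-F(x_l)\|_{\mathcal Y}^2+\lambda\|F\|_{\mathcal G}^2,\tag{1}$$

where $\mathcal G$ is the reproducing kernel Hilbert space (RKHS) of $k(x,x')\operatorname{Id}_{\mathcal Y}$ for a scalar kernel $k$.

Li et al. (2024) give dimension-free rates for (1) in a scale of power spaces $[\mathcal G]^\beta$. When $\mathcal G$ is the Sobolev space of order $m$, these become Sobolev rates through the identity

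$$[\mathcal G]^{s/m}\cong W^{s,2}(\Omega;\mathcal Y).\tag{2}$$

They state (2) for all $s\ge0$. It holds for $s\le m$, but beyond that range the left side can carry boundary conditions (Section 6).

We ask whether any kernel satisfies (2) for all $s$, and whether any kernel makes (1) optimal in all Sobolev norms. The first question requires one orthonormal basis that describes every Sobolev space on $\Omega$. On $\mathbb R^d$, the Meyer wavelets are such a basis. To our knowledge none was known on a bounded domain, even on an interval.

**Relevant applications.** For the conditional mean embedding, $Y$ is a feature vector in an infinite-dimensional RKHS (Li et al., 2022). Bounds in $W^{t,\infty}$ then control conditional expectations and their derivatives uniformly. Hilbert scales are also the standard setting for regularizing inverse problems (Natterer, 1984).

**Related work.** Rates in power norms are due to Fischer and Steinwart (2020) for real outputs, and to Li et al. (2024) and Meunier et al. (2024) for vector outputs. Existing wavelet bases on domains fix a maximal order in advance (Cohen et al., 1993, 2000). Table 1 compares the resulting guarantees, and Section 7 gives details.

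**Contributions of this work.**

- ***Wavelets of infinite order.*** We construct an analogue of the Meyer basis on every bounded Lipschitz domain (Theorem 1). It makes the Sobolev spaces a Hilbert scale (Corollary 2) and gives kernels satisfying (2) for all $s$ under every smooth design (Theorem 3).
- ***One kernel for all norms.*** With a fixed kernel, RLS is minimax optimal for every smoothness, every order of derivative and every integrability exponent (Theorem 4). The target may be unbounded and the design density discontinuous.
- ***The exact threshold for Sobolev kernels.*** With $C^a$ densities, the best kernel of order $m$ exploits smoothness up to $2m+a$ and no further, whatever the spectral algorithm (Corollary 5 and Theorem 6).
- ***Proof technique.*** We show that a multiresolution of finite order can be raised to any higher order by a perturbation that is arbitrarily small at low orders. Infinitely many such steps converge.

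| | Kernel | Domain | Output | Smoothness | Norm |
|---|---|---|---|---|---|
| Lin and Brown (2004) | periodic Gaussian | circle | real | no upper limit | $L_2$ |
| Fischer and Steinwart (2020) | order $m$ | smooth | real | $s\le m$ | $W^{t,2}$ |
| Li et al. (2024) | order $m$ | smooth | Hilbert | $s\le m$ (Section 6) | $W^{t,2}$ |
| Corollary 5 | $k_m$ | Lipschitz | Hilbert | $s<2m+a$ | $W^{t,2}$, $t\le m$ |
| Theorem 4 | $k_\infty$ | Lipschitz | Hilbert | all $s>0$ | all $W^{t,q}$ |

*Table 1: Optimal rates over Sobolev classes with a fixed kernel. Throughout, $t<s$.*

**Organisation of this paper.** Section 2 fixes notation and Section 3 presents the basis. Sections 4 and 5 give the upper and lower rates. Section 6 treats an example and Section 7 discusses earlier work. Proofs are in the appendices.

## 2 Mathematical Preliminaries

Constants $c,C$ may change from line to line. They never depend on $\mathcal Y$, the sample size or the resolution level. The symbol $\cong$ means equality of spaces with equivalent norms. We assume that the law $\pi$ of $X$ has a density $\rho$ on $\Omega$ with

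$$0<\rho_-\le\rho\le\rho_+<\infty.\tag{DEN}$$

**Sobolev and Besov spaces.** For integer $r\ge0$ and $1\le q\le\infty$, $W^{r,q}(\Omega;\mathcal Y)$ is the usual Sobolev space for Lebesgue measure. For $s>0$ and $r=\lfloor s\rfloor+1$, put $B^s_{q,u}=[L_q,W^{r,q}]_{s/r,u}$, using real interpolation. For non-integer $s$, put $W^{s,q}=B^s_{q,q}$, which is a Hölder space when $q=\infty$.

We write $\|\cdot\|_{s,q}$ for the norm of $W^{s,q}$, and omit $\mathcal Y$ when it is $\mathbb R$. For $a\ge0$, $C^a(\bar\Omega)$ consists of the restrictions of functions in the Hölder space $C^a_b(\mathbb R^d)$.

**Power spaces.** Let $k$ be a bounded continuous kernel with RKHS $\mathcal H$, and let $L_\pi f=\int k(\cdot,x)f(x)\,d\pi(x)$. The power spaces are

$$[\mathcal H]^\beta_\pi=\operatorname{ran}L_\pi^{\beta/2},\qquad[\mathcal G]^\beta_\pi=\mathcal Y\otimes[\mathcal H]^\beta_\pi,$$

the first with norm $\|L_\pi^{-\beta/2}f\|_{L_2(\pi)}$. We call $k$ a *Sobolev kernel of order* $m>d/2$ if $\mathcal H\cong W^{m,2}(\Omega)$.

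**Spectral algorithms.** Let $k_x=k(x,\cdot)$, $C_X=\mathbb E[k_X\otimes k_X]$ and $\hat C_X=\frac1n\sum_lk_{x_l}\otimes k_{x_l}$. A spectral algorithm of qualification $\omega\ge1$ is an estimator

$$\hat F_\lambda(x)=\frac1n\sum_ly_l\,\langle g_\lambda(\hat C_X)k_{x_l},k_x\rangle_{\mathcal H}$$

whose filter satisfies, for some $E\ge1$ and all $0\le z\le\sup_xk(x,x)$,

$$0\le(z+\lambda)g_\lambda(z)\le E,\qquad|1-zg_\lambda(z)|\le E\Big(\frac\lambda{z+\lambda}\Big)^\omega.\tag{3}$$

RLS has qualification 1. Gradient descent and principal component regression have every qualification.

## 3 Approximation of $F_*$ with Wavelets of Infinite Order

**Theorem 1 (Wavelets of infinite order).** *Let $\Omega$ be a bounded Lipschitz domain. There is an orthonormal basis $(\psi_{j,i})_{j\ge0,\,i\in I_j}$ of $L_2(\Omega)$, with centres $z_{j,i}\in\Omega$, that has the following properties.*

1. *A ball of radius $2^{-j}$ contains $z_{j,i}$ for at most $C$ indices $i\in I_j$. For every multi-index $\kappa$ and every $N$,*
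$$|\partial^\kappa\psi_{j,i}(x)|\le C_{\kappa,N}\,2^{j(d/2+|\kappa|)}\,(1+2^j|x-z_{j,i}|)^{-N}.$$

2. *Let $P_j$ be the orthogonal projection onto the levels $0,\dots,j$. For all $s\ge0$, $1\le q\le\infty$ and $\mathcal Y$-valued $F$,*
$$\|F-P_jF\|_{0,q}\le C_s2^{-js}\|F\|_{s,q},\qquad\|P_jF\|_{s,q}\le C_s2^{js}\|F\|_{0,q}.\tag{4}$$

3. *Let $s>0$, $1\le q,u\le\infty$ and $F\in L_q(\Omega;\mathcal Y)$. With $c_{j,i}=\|\int F\psi_{j,i}\|_{\mathcal Y}$,*
$$\|F\|_{B^s_{q,u}}\asymp\Big\|\Big(2^{j(s+d/2-d/q)}\,\|(c_{j,i})_i\|_{\ell_q}\Big)_j\Big\|_{\ell_u},$$
*where either side may be infinite.*

**Remark 1 (Terminology).** The word wavelet refers to these estimates. The functions are not dilates of a single function, and some levels $I_j$ are empty. As usual, we call the two bounds in (4) the Jackson and Bernstein inequalities.

Since $B^s_{2,2}\cong W^{s,2}$, the third property gives the following.

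**Corollary 2 (Hilbert scale).** *The self-adjoint operator $A$ on $L_2(\Omega)$ defined by $A\psi_{j,i}=2^j\psi_{j,i}$ satisfies $\operatorname{dom}A^s\cong W^{s,2}(\Omega)$ for every $s\ge0$.*

We use the kernels of $A^{-2m}$ and $e^{-A^2}$:

$$k_m(x,x')=\sum_{j,i}4^{-jm}\psi_{j,i}(x)\psi_{j,i}(x'),\qquad k_\infty(x,x')=\sum_{j,i}e^{-4^j}\psi_{j,i}(x)\psi_{j,i}(x').$$

For $m>d/2$ both series converge uniformly, because $\sum_i\psi_{j,i}^2\le C2^{jd}$. These kernels play the roles of the Matérn and Gaussian kernels on $\Omega$. They do not depend on $\rho$.

**Theorem 3 (Power spaces are Sobolev spaces).** *For $m>d/2$, $k_m$ is a Sobolev kernel of order $m$. Under (DEN), it satisfies (2) for $0\le s\le2m$. If $\rho\in C^a(\bar\Omega)$, it also satisfies (2) for all $s<2m+a$. In particular, (2) holds for every $s\ge0$ when $\rho$ is smooth.*

## 4 Upper Learning Rates

We assume

$$\|F_*\|_{s,q}\le B,\tag{SOB}$$

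together with the Bernstein condition of Li et al. (2024):

$$\mathbb E\big[\|Y-F_*(X)\|_{\mathcal Y}^l\mid X\big]\le\tfrac12\,l!\,\sigma^2R^{l-2}\qquad(l\ge2).\tag{MOM}$$

Put $n_q=n$ for $q<\infty$ and $n_\infty=n/\log n$.

**Theorem 4 (Optimal rates of every order).** *Let $\hat F_\lambda$ be the RLS estimator with kernel $k_\infty$. Let $0\le t<s<\infty$ and $1\le q\le\infty$, and set*

$$\lambda_n=e^{-2\cdot4^J},\qquad J=\Big\lceil\frac{\log_2n_q}{2s+d}\Big\rceil.$$

*For every $\delta\in(0,1)$ there are $C$ and $n_0$ with the following property. For $n\ge n_0$ and every distribution satisfying (DEN), (SOB) and (MOM),*

$$\|\hat F_{\lambda_n}-F_*\|_{t,q}^2\le C\,n_q^{-\frac{s-t}{s+d/2}}$$

*with probability at least $1-\delta$. The constants depend only on $\Omega,s,t,q,\delta,B,\sigma,R$ and $\rho_\pm$. No estimator attains a faster rate uniformly over this class, even if $\rho$ is known.*

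**Remark 2 (Saturation effect).** Ridge regression is known to saturate for kernels with polynomially decaying eigenvalues (Y. Li et al., 2023; Meunier et al., 2024). The eigenvalues of $k_\infty$ decay faster, so there is no conflict. Fast decay is easy to arrange. The difficulty is to find eigenfunctions satisfying both inequalities in (4) up to the boundary.

**Remark 3 (Scope).** The basis is obtained as a limit. We give neither a closed form nor an efficient algorithm for the kernels, and we do not track how the constants grow with $s$. The parameter $\lambda_n$ depends on $s$ but not on $t$.

For kernels of finite order, Theorem 3 turns the known power-norm rates into Sobolev rates.

**Corollary 5 (Kernels of finite order).** *Use $k_m$ with a spectral algorithm of qualification $\omega$. Assume (DEN), (MOM) and (SOB) with $q=2$ and $s\le2m\omega$. Suppose that either $s\le2m$, or $\rho\in C^a(\bar\Omega)$ and $s<2m+a$. Then, for $\lambda_n=n^{-m/(s+d/2)}$ and $0\le t\le m$ with $t<s$,*

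$$\|\hat F_{\lambda_n}-F_*\|_{t,2}^2=O_P\Big(n^{-\frac{s-t}{s+d/2}}\Big).$$

## 5 Lower Bound

Corollary 5 requires some smoothness of the density and a kernel adapted to the domain. We now show that neither requirement can be dropped.

It suffices to consider real outputs, which embed along a line in any $\mathcal Y$. Let $Y=f(X)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. We say that *smoothness $s$ is attained under $\pi$* if some spectral algorithm and some deterministic sequence $(\lambda_n)$ satisfy

$$\|\hat f_{\lambda_n}-f\|_{L_2(\pi)}^2=O_P\big(n^{-s/(s+d/2)}\big).$$

Both may depend on $f$ and $\pi$.

**Theorem 6 (Limits for every Sobolev kernel).** *Let $k$ be any Sobolev kernel of order $m$ on $\Omega$, and let $f\in W^{m,2}(\Omega)$ be nonzero.*

1. *Let $0\le a<\infty$. There is a residual, hence dense, set of strictly positive $\rho\in C^a(\bar\Omega)$ such that no $s>2m+a$ is attained under $\pi\propto\rho\,dx$.*
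2. *There is a ball in $\Omega$ under whose uniform distribution no $s>m+\frac12$ is attained.*

The target may be as smooth as we like, for instance constant. Thus $k_m$ has the largest possible threshold among kernels of order $m$, for all $a$ simultaneously. We do not decide the endpoint $s=2m+a$ for $a>0$.

The case $a=0$ shows that, for a generic continuous density, gradient descent cannot pass the value $s=2m$ at which ridge regression saturates.

## 6 Example: Vector-valued Sobolev Space on an Interval

Let $\Omega=(0,1)$ with uniform design, and let $k(x,x')=e^{-|x-x'|}$, the Matérn kernel of order $m=1$. Differentiating under the integral shows that every $f=L_\pi u$ satisfies $f'(0)=f(0)$. The constant function therefore lies in $W^{2,2}$ but not in $[\mathcal H]^2_\pi$.

So (2) does not hold for every Sobolev kernel and every $s$, contrary to Li et al. (2024, Section 6). Their argument passes between equivalent norms on $\mathcal H$, which in general preserves the power spaces only for $\beta\le1$. Their abstract theorems are unaffected, as are their Sobolev rates for $s\le m$. By Theorem 6(2), the Sobolev upper rates can fail for $m+\frac12<s\le2m$.

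Now replace $k$ by $k_1$, which has the same hypothesis space. For $F_*\in W^{2,2}(\Omega;\mathcal Y)$, RLS has squared $L_2$ error $O_P(n^{-4/5})$. For smooth targets and $C^a$ densities, gradient descent reaches every exponent below $(4+2a)/(5+2a)$, and no kernel of order 1 guarantees a larger one. With $k_\infty$, RLS attains $n^{-2s/(2s+1)}$ for every $s$ under (DEN) alone.

## 7 Related Work

Lemarié and Meyer (1986) constructed wavelets of infinite order on $\mathbb R^d$. Bases of any prescribed finite order exist on manifolds with boundary (Ciesielski and Figiel, 1983), on the interval (Cohen et al., 1993) and on a class of bounded domains (Cohen et al., 2000). Triebel (2008) gives a general account. The extension operator of Rychkov (1999) handles all orders on Lipschitz domains, but the expansions it induces are redundant, so they are not Mercer expansions.

Neubauer (1988) showed that the usual Sobolev spaces on a bounded open set are not a Hilbert scale in the sense of Krein and Petunin. That notion prescribes the norms. Corollary 2 keeps the $L_2$ norm and replaces the norms of positive order by equivalent ones.

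Over a bounded range of $s$, one can obtain (2) for a fixed design by taking a fractional power of a smoother Sobolev kernel. Wenzel and Santin (2026) use this device in kernel interpolation. The kernel then depends on the range, whereas $k_m$ does not.

Boundary bias and the exponent $m+\frac12$ are classical for smoothing splines (Rice and Rosenblatt, 1983; Utreras, 1988). Karvonen et al. (2025) relate power spaces to boundary conditions and observe this exponent numerically for Matérn interpolation. Theorem 6(2) adds that no renorming of $W^{m,2}$ avoids it on all subdomains. Y. Li et al. (2024) derive exact error curves for analytic filters under a condition on the eigenfunctions. Our Lemma 7 is a coarser converse that needs neither assumption.

Lin and Brown (2004) proved optimality of the periodic Gaussian kernel over periodic Sobolev classes, which is the model for $k_\infty$. Eberts and Steinwart (2013) obtain nearly optimal $L_2$ rates for all smoothness levels by tuning the Gaussian bandwidth. The minimax exponents go back to Stone (1982).

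Our proofs borrow partition-of-unity spaces from Melenk and Babuška (1996) and the idea of a stable completion from Carnicer et al. (1996). The uniform analysis of least squares through localized Gram matrices follows Chen and Christensen (2015). Rounding an almost idempotent operator to a projection is standard. The new step is Lemma 5, together with its iteration.

## Appendices

Appendix A constructs the basis. Appendix B proves Theorem 3, Corollary 5 and Theorem 4, and Appendix C proves Theorem 6. The published results we use are listed as (F1)–(F5) in Appendix D.

## A Proof of Theorem 1

**Structure of the proof.** We first build nested projections satisfying (4) up to any given finite order. We then show how to raise the order while barely changing the estimates of low order. Finally we pass to the limit and choose bases. Functions are scalar until the last step, and constants in estimates of integer order are uniform in $q$.

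### A.1 Localized operators

Put $w_h(x,y)=1+|x-y|/h$. Let $T$ be an integral operator plus a multiple of the identity, with kernel $T(x,dy)$. Define

$$|T|_{h,N}=\max_{S\in\{T,T^*\}}\operatorname*{ess\,sup}_x\int w_h(x,y)^N\,|S(x,dy)|,\qquad|T|_\star=|T|_{h,0}.$$

The number $|T|_\star$ is the larger of the norms of $T$ on $L_1$ and $L_\infty$. It therefore bounds the norm on every $L_q$. The Cauchy–Schwarz and triangle inequalities give

$$|T|_{h,N}\le|T|_\star^{1/2}|T|_{h,2N}^{1/2},\qquad|T|_{h',N}\le\max(1,h/h')^N|T|_{h,N},\tag{5}$$

$$|T_1\cdots T_k|_{h,N}\le k^N\sum_l|T_l|_{h,N}\prod_{l'\ne l}|T_{l'}|_\star.\tag{6}$$

An operator is *localized at scale $h$* if $|T|_{h,N}\le C_N$ for all $N$. A family $(\phi_i)$ with centres $z_i$ is *localized at scale $h$* if each ball of radius $h$ contains boundedly many centres and

$$|\phi_i(x)|\le C_Nh^{-d/2}w_h(x,z_i)^{-N}\quad\text{for all }N.$$

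These constants, and all Riesz bounds, are understood to be uniform in the scale. Localized operators map localized families to localized families.

**Lemma 1.** *The span of a localized Riesz family has a localized orthonormal basis $(\phi_i)$, and its orthogonal projection is localized. For $c_i\in\mathcal Y$,*

$$\Big\|\sum_ic_i\phi_i\Big\|_{0,q}\asymp|c|_q:=h^{d/q-d/2}\,\big\|(\|c_i\|_{\mathcal Y})_i\big\|_{\ell_q}.\tag{7}$$

*Proof.* The Gram matrix $\Gamma$ satisfies the hypotheses of (F2). Applying $\Gamma^{-1/2}$ to the family gives $(\phi_i)$. The kernel $\sum_i\phi_i(x)\phi_i(y)$ is then localized. We have $\sum_i|\phi_i|\le Ch^{-d/2}$ and $\int|\phi_i|\le Ch^{d/2}$. Schur's test, applied to $c\mapsto\sum_ic_i\phi_i$ and to $F\mapsto(\int F\phi_i)_i$, gives (7). ∎

For self-adjoint $b$, write $\chi(b)=\mathbf 1_{(1/2,\infty)}(b)$.

**Lemma 2 (Rounding).** *Let $P$ be an orthogonal projection of finite rank. Let $b$ be self-adjoint with $|b-P|_\star\le\epsilon$, where $\epsilon$ is small in terms of a bound on $|P|_\star$. Then:*

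- *$|\chi(b)-P|_\star\le C\epsilon$ and $\operatorname{rank}\chi(b)=\operatorname{rank}P$;*
- *if $b$ is localized, so is $\chi(b)$;*
- *if $\operatorname{rank}b\le\operatorname{rank}P$, then $\chi(b)$ projects onto $\operatorname{ran}b$.*

*Proof.* We have $|4(b^2-b)|_\star\le C\epsilon\le\frac12$ and

$$\chi(b)=\tfrac12I+\big(b-\tfrac12I\big)\big(I+4(b^2-b)\big)^{-1/2}.$$

By (6), the binomial series converges in each norm $|\cdot|_{h,N}$ in which $b$ is bounded. This gives the estimate and the localization. Projections at distance less than 1 have equal rank. The last claim follows from $\operatorname{ran}\chi(b)\subset\operatorname{ran}b$. ∎

### A.2 Multiresolutions of finite order

A *multiresolution of order* $r\in\mathbb N$ is an increasing sequence $(P_j)_{j\ge0}$ of finite-rank orthogonal projections such that $P_j$ is localized at scale $2^{-j}$ and (4) holds for $s=r$ and all $q$. By (F1), it then has every lower order. We set $P_j=0$ for $j<0$.

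Fix $r\ge2$. For small $h$, let $Z_h$ be a maximal $h$-separated subset of $\{x:\operatorname{dist}(x,\Omega^c)\ge h\}$. By the cone property, the balls $B(z,Kh)$, $z\in Z_h$, cover $\bar\Omega$ for some $K=K(\Omega)$.

Choose a smooth nonnegative partition of unity $(\varphi_z)$ on $\bar\Omega$ such that $\varphi_z$ is supported in $B(z,2Kh)$, equals 1 on the *core* $B_z=B(z,h/4)$, and satisfies $|\partial^\kappa\varphi_z|\le C_\kappa h^{-|\kappa|}$. Put

$$U_h=\Big\{\sum_z\varphi_zu_z:\ u_z\text{ a polynomial of degree}<r\Big\},$$

and let $\Pi_h$ be the orthogonal projection onto $U_h$. These spaces are not nested.

**Lemma 3.** *$U_h$ has a localized Riesz basis and dimension $\asymp h^{-d}$. The projection $\Pi_h$ is localized, and*

$$\|f-\Pi_hf\|_{0,q}\le Ch^r\|f\|_{r,q},\qquad\|\Pi_hf\|_{r,q}\le C\min\{\|f\|_{r,q},\ h^{-r}\|f\|_{0,q}\}.$$

*Proof.* A function $u\in U_h$ equals $u_z$ on $B_z$. By the equivalence of norms on polynomials and bounded overlap, $\|u\|_{0,q}$ is comparable to the $L_q$ norm of $u$ on the cores, and $\|u\|_{r,q}\le Ch^{-r}\|u\|_{0,q}$. Thus the functions $h^{-d/2}\varphi_z(x)((x-z)/h)^\kappa$, $|\kappa|<r$, form a localized Riesz basis. By Lemma 1, $\Pi_h$ is localized and hence bounded on $L_q$.

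Extend $f$ to $\mathbb R^d$, and let $u_z$ be its averaged Taylor polynomial on $B(z,2Kh)$. For $u=\sum_z\varphi_zu_z$, the Bramble–Hilbert lemma and Leibniz's rule give

$$\|f-u\|_{0,q}+h^r\|f-u\|_{r,q}\le Ch^r\|f\|_{r,q}.$$

The remaining bounds follow from $\Pi_hf=u+\Pi_h(f-u)$. ∎

**Lemma 4.** *There is a multiresolution $(P_j)$ of order $r-1$ such that $\operatorname{ran}P_j$ and $\operatorname{ran}(P_j-P_{j-1})$ have Riesz bases localized at scale $2^{-j}$. The second space has dimension $\asymp2^{jd}$ for $j$ in an arithmetic progression.*

*Proof.* Let $M$ be a large integer. Put $\theta=2^{-rM}$, $h_k=2^{-kM}$ and $p_k=\Pi_{h_k}$ for $k\ge1$. Until $M$ is fixed, constants do not depend on it.

*Nesting.* For $l\ge k$, let $X_{l,k}=p_l\cdots p_k$. Its increments are

$$X_{l+1,k}-X_{l,k}=-(I-p_{l+1})X_{l,k}.$$

Lemma 3 gives, for $s=0$ and $s=r$,

$$\|(X_{l+1,k}-X_{l,k})f\|_{s,q}\le C^{l-k+1}h_{l+1}^{r-s}\|p_kf\|_{r,q}.$$

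By (F1) this also holds for $s=r-1$. For large $M$ the bounds with $s\le r-1$ are summable in $l$. Hence $R_k=\lim_lX_{l,k}$ exists, and

$$|R_k-p_k|_\star\le C\theta,\qquad\|f-R_kf\|_{0,q}\le Ch_k^r\|f\|_{r,q},\qquad\|R_kf\|_{r-1,q}\le Ch_k^{1-r}\|f\|_{0,q}.\tag{8}$$

The $l$-th increment has $\star$-norm at most $(C\theta)^{l-k+1}$. By (6), its $(h_k,2N)$-norm is at most $C_N(l-k+2)^{2N+1}C^{l-k+1}$, with $C$ independent of $N$. By (5), one large $M$ makes the increments summable in every $(h_k,N)$-norm. So $R_k$ is localized.

Since $\operatorname{rank}R_k\le\operatorname{rank}p_k$, Lemma 2 shows that $\bar p_k=\chi(R_kR_k^*)$ projects onto $\operatorname{ran}R_k$. It is localized, has the rank of $p_k$, and satisfies $|\bar p_k-p_k|_\star\le C\theta$. These projections increase with $k$, because $R_k=R_{k+1}p_k$.

The Jackson inequality for $\bar p_k$ follows from (8) and $I-\bar p_k=(I-\bar p_k)(I-R_k)$. Every $v\in\operatorname{ran}R_k$ equals $R_ku$ for some $u\in U_{h_k}$, and $\|u\|_{0,q}\le2\|v\|_{0,q}$ by (8). This gives the Bernstein inequality. Set $p_0=\bar p_0=0$ and $P_j=\bar p_{\lfloor j/M\rfloor}$.

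*Bases.* Applying $\bar p_k$ to the basis of $U_{h_k}$ gives a localized Riesz basis of $\operatorname{ran}\bar p_k$. It remains to treat $\bar p_{k+1}-\bar p_k$ for $k\ge1$.

For $z\in Z_{h_k}$, let $D_z$ be the union of the cores of scale $h_{k+1}$ contained in $B_z$. For large $M$ we have $|D_z|\ge c|B_z|$. Define

$$S=\Big\{v\in U_{h_{k+1}}:\ \int_{D_z}vg=0\text{ for all }z\text{ and all polynomials }g\text{ of degree}<r\Big\}.$$

Take $u\in U_{h_k}$ and $v\in S$. On $D_z$, the function $u$ is a polynomial and is orthogonal to $v$. The Remez inequality for polynomials gives

$$\|u-v\|_{0,2}^2\ge\sum_z\int_{D_z}u^2\ge c\sum_z\int_{B_z}u^2\ge c\|u\|_{0,2}^2.$$

By the triangle inequality, $\|u-v\|_{0,2}\ge c\|v\|_{0,2}$ as well. For large $M$, therefore,

$$\|(\bar p_{k+1}-\bar p_k)v\|_{0,2}\ge\|(I-p_k)v\|_{0,2}-C\theta\|v\|_{0,2}\ge c\|v\|_{0,2}.$$

Counting constraints gives $\dim S\ge\operatorname{rank}\bar p_{k+1}-\operatorname{rank}\bar p_k\asymp h_{k+1}^{-d}$. So $\bar p_{k+1}-\bar p_k$ maps $S$ isomorphically onto $\operatorname{ran}(\bar p_{k+1}-\bar p_k)$.

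Now fix $M$. Constraints belonging to different $z$ involve disjoint groups of coefficients, each of bounded size. In each group, choose an orthonormal basis of the coefficient vectors that satisfy the constraints. Together with the unconstrained basis functions, these form a localized Riesz basis of $S$. Its image under $\bar p_{k+1}-\bar p_k$ is the required basis. ∎

### A.3 Raising the order

The constants in Lemma 4 depend on $r$, so we cannot let $r\to\infty$ there. We instead move a given multiresolution slightly, until it interlaces with one of higher order.

**Lemma 5.** *Let $(P_j)$ have order $r=7N$, and let $r'\ge r$ and $\epsilon>0$. There is a multiresolution $(P'_j)$ of order $r'$, with the same ranks, such that $E_j=P'_j-P_j$ satisfies*

$$|E_j|_{2^{-j},s}\le\epsilon,\qquad\|E_jf\|_{s,q}\le\epsilon2^{js}\|f\|_{0,q},\qquad\|E_jf\|_{0,q}\le\epsilon2^{-js}\|f\|_{s,q}\tag{9}$$

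*for all $j$, all $q$ and all integers $0\le s\le N$.*

*Proof.* By Lemma 4 there is a multiresolution $(Q_j)$ of order $r'$. Let $M$ be a new large integer and put $\theta=2^{-rM}$. Constants may depend on $(P_j)$ and $(Q_j)$, but not on $M$. Combining the Jackson inequality of one sequence with the Bernstein inequality of the other gives

$$|(I-P_{j+M})Q_j|_\star+|(I-Q_{j+M})P_j|_\star\le C\theta.\tag{10}$$

*Step 1: sparse levels.* For $k\ge1$, put

$$p_k=P_{2kM},\qquad a_k=Q_{(2k-1)M},\qquad e_k=a_{k+1}-a_k,\qquad b_k=a_k+e_kp_ke_k.$$

Using $I=a_k+e_k+(I-a_{k+1})$ and $a_ke_k=0$, we find

$$p_k-b_k=(p_k-I)a_k+p_k(I-a_{k+1})+a_k(p_k-I)e_k+(I-a_{k+1})p_ke_k.$$

By (10) and its adjoint, $|b_k-p_k|_\star\le C\theta$. Define

$$\tilde p_k=\chi(b_k)=a_k+\chi(e_kp_ke_k).$$

By Lemma 2, $\tilde p_k$ has the rank of $p_k$, and

$$|\tilde p_k-p_k|_\star\le C\theta,\qquad a_k\le\tilde p_k\le a_{k+1}.$$

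In particular, the $\tilde p_k$ increase with $k$. Put $p_0=\tilde p_0=0$.

*Step 2: all levels.* Given $j\ge0$, let $k\ge1$ be the least integer with $j\le2kM$. Define

$$b'_j=\tilde p_{k-1}+(\tilde p_k-\tilde p_{k-1})(P_j-p_{k-1})(\tilde p_k-\tilde p_{k-1}),\qquad P'_j=\chi(b'_j).$$

Removing the tildes turns $b'_j$ into $P_j$, so $|b'_j-P_j|_\star\le C\theta$. Also $\operatorname{rank}b'_j\le\operatorname{rank}P_j$. By Lemma 2, $P'_j$ has the rank of $P_j$ and projects onto

$$\operatorname{ran}\tilde p_{k-1}\ \oplus\ (\tilde p_k-\tilde p_{k-1})\operatorname{ran}(P_j-p_{k-1}).$$

For fixed $k$, these spaces increase with $j$ and lie between $\operatorname{ran}\tilde p_{k-1}$ and $\operatorname{ran}\tilde p_k$. Hence $(P'_j)$ is increasing, and

$$|E_j|_\star\le C\theta,\qquad Q_{j-3M}\le P'_j\le Q_{j+3M}.\tag{11}$$

Every projection used to form $P'_j$ has index at least $j-3M$. By (5) and Lemma 2, $P'_j$ is localized at scale $2^{3M-j}$, uniformly in $M$. Thus, for all $L\ge0$,

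$$|P'_j|_{2^{-j},L}\le C_L2^{3ML}.\tag{12}$$

By (11), $P'_j=Q_{j+3M}P'_j$ and $I-P'_j=(I-P'_j)(I-Q_{j-3M})$. Therefore $(P'_j)$ has order $r'$. The same identities at order $r$ give

$$\|E_jf\|_{r,q}\le C2^{r(j+3M)}\|f\|_{0,q},\qquad\|E_jf\|_{0,q}\le C2^{-r(j-3M)}\|f\|_{r,q}.\tag{13}$$

*Step 3: smallness at low orders.* From (5), (11) and (12),

$$|E_j|_{2^{-j},s}\le C2^{-M(r/2-3s)}.$$

From the first inequality of (F1), (11) and (13),

$$\|E_jf\|_{s,q}\le C\theta^{1-s/r}2^{s(j+3M)}\|f\|_{0,q}=C2^{-M(r-4s)}2^{js}\|f\|_{0,q}.$$

Finally, split $f$ as in (F1) with $h=2^{4M-j}$. Then

$$\|E_jf\|_{0,q}\le C\big(\theta h^s+2^{-r(j-3M)}h^{s-r}\big)\|f\|_{s,q}\le C2^{-M(r-4s)}2^{-js}\|f\|_{s,q}.$$

Since $s\le r/7$, all three prefactors tend to zero as $M\to\infty$. ∎

### A.4 Passing to the limit

Let $P^{(1)}$ be the multiresolution of order 7 given by Lemma 4. Given $P^{(N)}$ of order $7N$, apply Lemma 5 with $r'=7(N+1)$ and $\epsilon=2^{-N-3}$ to obtain $P^{(N+1)}$.

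The limits $P_j=\lim_NP_j^{(N)}$ exist in the $\star$-norm. They are increasing orthogonal projections with unchanged ranks, and $|P_j-P_j^{(1)}|_\star\le\frac18$.

Fix an integer $s\ge1$. The sequence $P^{(s)}$ satisfies (4) at order $s$ and has bounded $(2^{-j},s)$-norms. By (9), all later corrections together add at most 1 to these constants. So $(P_j)$ is a multiresolution of every order. In particular, $P_j\to I$ strongly on $L_2$.

Put $\Delta_j=P_j-P_{j-1}$. This projection is within $\frac14$ of $P_j^{(1)}-P_{j-1}^{(1)}$ and has the same rank. It therefore maps the basis from Lemma 4 to a localized Riesz basis of $\operatorname{ran}\Delta_j$. Lemma 1 yields a localized orthonormal basis $(\psi_{j,i})_{i\in I_j}$. In the same way, $\operatorname{ran}P_j$ has an orthonormal basis localized at scale $2^{-j}$.

The Bernstein inequality gives $\|\partial^\kappa\psi_{j,i}\|_\infty\le C_\kappa2^{j(d/2+|\kappa|)}$. On an interior cone of height $\asymp2^{-j}$ with vertex $x$, apply the rescaled first inequality of (F1) with $q=\infty$ and orders $0,|\kappa|,2|\kappa|$. This transfers the rapid decay of $\psi_{j,i}$ to its derivatives and proves part 1.

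For integer $s$, (4) extends to $\mathcal Y$-valued functions with constants independent of $\mathcal Y$. If $q=\infty$, apply it to $\langle F,y\rangle$ and take the supremum over unit vectors $y$. If $q<\infty$, apply its $q$-th power to $\langle F,g\rangle$, where $g$ is standard Gaussian on a finite-dimensional subspace. Average over $g$ and let the subspace increase to $\mathcal Y$. Interpolation gives non-integer $s$, which proves part 2.

Part 3 follows from part 2, (F3) and (7). ∎

## B Proofs of the Upper Rates

### B.1 Proof of Theorem 3 and Corollary 5

The integral operator of $k_m$ for Lebesgue measure is $A^{-2m}$. By Corollary 2, $\mathcal H\cong W^{m,2}$, and $A^{-2m}$ is an isomorphism from $W^{r,2}$ onto $W^{r+2m,2}$ for every $r\ge0$. Since $L_\pi f=A^{-2m}(\rho f)$,

$$[\mathcal H]_\pi^{\beta+2}=A^{-2m}\big(\rho\,[\mathcal H]_\pi^\beta\big).\tag{14}$$

Taking $\beta=0$ gives $[\mathcal H]^2_\pi\cong W^{2m,2}$. Interpolation with $L_2$ covers $s\le2m$.

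If $\rho\in C^a$, multiplication by $\rho$ is an automorphism of $W^{r,2}$ for $r<a$, by (F3). For such $r$, (14) carries the identification from $r$ to $r+2m$. Induction covers all $s<2m+a$. Summing over coordinates in $\mathcal Y$ gives (2).

Corollary 5 follows from the rate in (F5) with $\beta=s/m$ and $\gamma=t/m$. ∎

### B.2 Proof of Theorem 4

We analyse least squares on $V=\mathcal Y\otimes\operatorname{ran}P_J$, and then show that RLS is exponentially close to it. Put $h=2^{-J}$, so that $h^{-d}\le Cn^{d/(2s+d)}$. All $O_P$ bounds in this proof are uniform over the distributions in the theorem. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm.

**The design.** Let $(\phi_i)$ be a localized orthonormal basis of $\operatorname{ran}P_J$. Put $\Gamma_{ii'}=\int\phi_i\phi_{i'}\,d\pi$ and $\hat\Gamma_{ii'}=\langle\phi_i,\phi_{i'}\rangle_n$. By (DEN) and (F2), the rows of $\Gamma^{-1}$ have bounded $\ell_1$ norm.

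The variable $w_h(z_i,z_{i'})^{d+1}\phi_i(X)\phi_{i'}(X)$ has supremum and variance at most $Ch^{-d}$. The variable $|\phi_i(X)|$ has mean at most $Ch^{d/2}$, variance at most $C$ and supremum at most $Ch^{-d/2}$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

$$|\hat\Gamma_{ii'}-\Gamma_{ii'}|\le C\sqrt{\frac{\log n}{nh^d}}\;w_h(z_i,z_{i'})^{-d-1},\qquad\frac1n\sum_l|\phi_i(x_l)|\le Ch^{d/2}\tag{15}$$

for all $i,i'$.

For large $n$, a Neumann series then shows that the rows of the symmetric matrix $\hat\Gamma^{-1}$ have bounded $\ell_1$ norm. So $\hat\Gamma^{-1}$ is bounded for each norm $|\cdot|_q$ in (7). Moreover, $\|G\|_n\asymp\|G\|_{0,2}$ for $G\in V$.

**Least squares.** Let $\tilde F$ be the least-squares estimator on $V$. Put $G=F_*-P_JF_*$ and $\xi_l=y_l-F_*(x_l)$. The coefficient vector of $\tilde F-P_JF_*$ is $\hat\Gamma^{-1}(b+\zeta)$, where

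$$b_i=\frac1n\sum_l\phi_i(x_l)G(x_l),\qquad\zeta_i=\frac1n\sum_l\phi_i(x_l)\xi_l.$$

By (15), the bound $\sum_i|\phi_i|\le Ch^{-d/2}$ and Schur's test, $|b|_q$ is at most a constant times the empirical $L_q$ norm of $G$. By (4) and Markov's inequality, $|b|_q=O_P(h^s)$.

By (MOM) and (F4), for each $i$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,

$$\|\zeta_i\|_{\mathcal Y}\le C\big(\sqrt{\tau/n}+h^{-d/2}\tau/n\big).$$

There are $O(h^{-d})$ indices. Integrating the tail when $q<\infty$, and using a union bound when $q=\infty$, gives

$$|\zeta|_q=O_P\big(h^{-d/2}n_q^{-1/2}\big)=O_P(h^s).$$

By (7) and (4), $\|\tilde F-P_JF_*\|_{t,q}=O_P(h^{s-t})$. Also

$$\|G\|_{t,q}\le C\sum_{j>J}2^{jt}\|\Delta_jF_*\|_{0,q}\le Ch^{s-t}.$$

Hence $\|\tilde F-F_*\|_{t,q}=O_P(h^{s-t})$, which is the asserted rate.

**From least squares to RLS.** The norm of $\mathcal G$ is given by $\|F\|_{\mathcal G}^2=\sum_je^{4^j}\|\Delta_jF\|_{0,2}^2$. Put $\lambda=\lambda_n$ and $\epsilon=e^{-4^J/2}$. For $j>J$ we have $\|\Delta_jF\|_{0,2}\le e^{-4^j/4}\sqrt\lambda\|F\|_{\mathcal G}$. Thus, by (4) and (7), for every integer $r$,

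$$\sqrt\lambda\|\tilde F\|_{\mathcal G}\le\epsilon\|\tilde F\|_{0,2},\qquad\|(I-P_J)F\|_{r,\infty}\le C_r\,\epsilon\sqrt\lambda\|F\|_{\mathcal G}\quad(F\in\mathcal G).\tag{16}$$

Let $H=\hat F_\lambda-\tilde F$ and $D^2=\|H\|_n^2+\lambda\|H\|_{\mathcal G}^2$. The normal equations of the two estimators give

$$D^2=\langle y-\tilde F,(I-P_J)H\rangle_n-\lambda\langle\tilde F,H\rangle_{\mathcal G}.$$

We have $\|y-\tilde F\|_n\le\|y\|_n$ and $\|\tilde F\|_{0,2}\le C\|y\|_n$. So (16) yields $D\le C\epsilon\|y\|_n$. It also yields $\|P_JH\|_{0,2}\le C\|P_JH\|_n\le CD$. For an integer $r>t$, therefore,

$$\|H\|_{t,q}\le C\|H\|_{r,\infty}\le Ch^{-r-d/2}\epsilon\|y\|_n.$$

Here $\mathbb E\|y\|_n\le\sqrt n\,\mathbb E\|Y\|_{\mathcal Y}\le C\sqrt n$, while $\epsilon$ decays faster than any power of $n$. So $H$ is negligible.

**Optimality.** Take outputs along one line, with Gaussian noise small enough to satisfy (MOM). By Lemma 4, there is a level $j$ with $2^{-j}\asymp h$ and $|I_j|\asymp h^{-d}$. For $v\in\operatorname{ran}\Delta_j$ and every $r\ge0$, (4) gives $\|v\|_{r,q}\asymp h^{-r}\|v\|_{0,q}$.

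For $q<\infty$, use the targets $c_0h^{s+d/2}\sum_i\pm\psi_{j,i}$, with signs from a Varshamov–Gilbert code. For $q=\infty$, use the targets $c_0h^{s+d/2}\psi_{j,i}$, $i\in I_j$. By (7), for small $c_0$ these satisfy (SOB) and are $ch^{s-t}$-separated in $W^{t,q}$.

The Kullback–Leibler divergences between the sample laws are at most $Cc_0^2h^{-d}$ and $Cc_0^2\log n$, respectively. In both cases this is a small fraction of the logarithm of the number of targets. Fano's inequality completes the proof. ∎

## C Proof of Theorem 6

We first find designs under which $f$ lies outside the relevant power spaces. We then show that this limits the rate. Theorem 6 follows by combining the two lemmas. For its second part, they are applied to the restriction of $k$ to the ball, which is again a Sobolev kernel of order $m$.

**Lemma 6.** *Let $k$ and $f$ be as in Theorem 6.*

1. *For a residual set of strictly positive $\rho\in C^a(\bar\Omega)$, $f\notin[\mathcal H]^\beta_\pi$ for all $\beta>2+a/m$.*
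2. *For the uniform distribution on some ball, $f\notin[\mathcal H]^\beta_\pi$ for all $\beta>1+1/(2m)$.*

*Proof of part 1.* Normalizing $\rho$ does not change the power spaces as sets, so we index them by $\rho$. Let $L$ be the integral operator for Lebesgue measure. It is injective, because $\mathcal H$ is dense in $L_2$. As in (14),

$$[\mathcal H]_\rho^{2+\theta}=L\big(\rho\,[\mathcal H]_\rho^\theta\big).$$

If $f\notin\operatorname{ran}L$, there is nothing to prove. Otherwise $f=Lu$ with $u\ne0$, and $f\in[\mathcal H]_\rho^{2+\theta}$ if and only if $u/\rho\in[\mathcal H]_\rho^\theta$.

For $M\in\mathbb N$, let $\mathcal R=\{\rho:\|\rho\|_{C^a}\le M,\ \rho\ge1/M\}$. Let $S_\theta$ be the union, over $\rho\in\mathcal R$, of the balls of radius $M$ in $[\mathcal H]^\theta_\rho$. Write $e_N(S)$ for the infimum of the radii at which $2^N$ balls in $L_2$ cover $S$.

For $\theta\le2$, the norms of $[\mathcal H]_\rho^\theta$ are uniformly equivalent over $\mathcal R$, by interpolation between $L_2$ and $\operatorname{ran}L$. So $S_\theta$ lies in an ellipsoid with semi-axes $Ci^{-m\theta/d}$, and $e_N(S_\theta)\le CN^{-m\theta/d}$.

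For $\theta>2$ we have $S_\theta\subset L(\mathcal R\cdot S_{\theta-2})$. Cover $\mathcal R$ in the supremum norm, cover $S_{\theta-2}$, and then cover the image under $L$ of each resulting ball. By (F3),

$$e_{3N}(S_\theta)\le CN^{-2m/d}\big(N^{-a/d}+e_N(S_{\theta-2})\big).$$

By induction, $e_N(S_\theta)\le CN^{-\min(m\theta,\,2m+a)/d}$. This is $o(N^{-a/d})$ whenever $m\theta>a$.

On the other hand, $|u|\ge c$ on a set of positive measure. For small $h$, that set occupies a fixed proportion of each of $ch^{-d}$ grid cubes of side $h$ with disjoint doubles. Place a smooth bump on each double, equal to $\pm ch^a$ on the cube. The Varshamov–Gilbert bound then gives

$$e_N\big(\{u\varphi:\|\varphi\|_{C^a}\le1\}\big)\ge cN^{-a/d}.$$

For $m\theta>a$, the closed set $\{\varphi\in C^a:u\varphi\in\overline{S_\theta}\}$ therefore contains no ball. Its union over $M$ and rational $\theta>a/m$ is meagre. Since $\rho\mapsto1/\rho$ is a homeomorphism of the strictly positive functions in $C^a(\bar\Omega)$, part 1 follows.

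*Proof of part 2.* For a ball $B\subset\Omega$, let $\Pi_B$ be the projection in $\mathcal H$ whose null space consists of the functions vanishing on $B$. Then $\|\Pi_Bf\|_{\mathcal H}$ is the norm of $f|_B$ in the RKHS of the restricted kernel.

Choose $x_0$ with $f(x_0)\ne0$, then $\epsilon$ with $B(x_0,8\epsilon)\subset\Omega$, and then $x_1$ at distance $3\epsilon$ from $x_0$. Suppose that

$$\Pi_{B(x_l,\epsilon)}f=\Pi_{B(x_l,4\epsilon)}f=:f_l\qquad\text{for }l=0,1.$$

Each of $f_0,f_1$ is then an orthogonal projection of the other, so $f_0=f_1$. This function is orthogonal to every function that vanishes on one of the two small balls. By a smooth cutoff, such functions span $\mathcal H$. Hence $f_0=0$, which contradicts $f_0(x_0)=f(x_0)$.

So for one of the two centres $x$, the nondecreasing function $\mathcal E(r)=\|\Pi_{B(x,r)}f\|_{\mathcal H}^2$ satisfies $\mathcal E(4\epsilon)>\mathcal E(\epsilon)$. It is right-continuous. Indeed, a function vanishing on $B(x,r)$ is a limit in $W^{m,2}$ of functions vanishing on larger balls, obtained by dilating an extension.

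For small $c>0$, the upper semicontinuous function $\mathcal E(r)-cr$ therefore attains its maximum over $[\epsilon,4\epsilon]$ at some $r>\epsilon$. At this radius,

$$\mathcal E(r)-\mathcal E(r-\delta)\ge c\delta\qquad\text{for all small }\delta>0.\tag{17}$$

From now on $\mathcal H$ denotes the RKHS on $B=B(x,r)$. Let $g$ be the projection of $f$ onto the functions vanishing on $B(x,r-\delta)$. Then

$$\|g\|_{\mathcal H}^2=\langle f,g\rangle_{\mathcal H}=\mathcal E(r)-\mathcal E(r-\delta).$$

We claim that $\|g\|_{0,2}\le C\delta^m\|g\|_{\mathcal H}$. Fix an integer $N>m$. Cover the outer shell by boundedly many sectors, each with a vector $v$ of length $4\delta$ such that $y+v,\dots,y+Nv$ lie in the inner ball for all $y$ in the sector. On that sector, $g$ equals its $N$-th difference with step $v$, up to sign. Plancherel's theorem, applied to an extension of $g$, proves the claim.

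If $f\in[\mathcal H]_\pi^{1+\theta}$ with $0<\theta\le1$, Hölder's inequality in the eigenbasis gives

$$\langle f,g\rangle_{\mathcal H}\le C\|g\|_{0,2}^\theta\|g\|_{\mathcal H}^{1-\theta}\le C\delta^{m\theta}\|g\|_{\mathcal H}.$$

Thus $\mathcal E(r)-\mathcal E(r-\delta)\le C\delta^{2m\theta}$. By (17), $\theta\le1/(2m)$. ∎

**Lemma 7.** *Let $k$ be a Sobolev kernel of order $m$ and assume (DEN). If $f\in\mathcal H\setminus[\mathcal H]_\pi^{\beta_0}$, then no $s>m\beta_0$ is attained under $\pi$.*

*Proof.* Let $p=d/(2m)$, fix $\beta\in(\beta_0,s/m)$, and put $\nu=n^{-1/(\beta+p)}$. Write $\|\cdot\|_\pi$ for the norm of $L_2(\pi)$, and set

$$Q=\mathbf 1_{[0,\nu]}(C_X),\qquad\hat Q=\mathbf 1_{[0,2\nu]}(\hat C_X).$$

For infinitely many $n$ we have $\|Qf\|_\pi^2\ge\nu^\beta$. Otherwise a dyadic summation would give $f\in[\mathcal H]_\pi^{\beta_0}$.

We show that, along these $n$ and for any $\lambda$, the squared error is at least $c\nu^\beta$ with probability at least $\frac12-o(1)$. This suffices, since $\nu^\beta n^{s/(s+d/2)}\to\infty$.

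Let $\eta_\nu$ be as in (F5), with $\alpha<1$. With probability tending to one, $\eta_\nu\le\eta_{1/n}\le\frac12$ and $\sqrt\nu\,\eta_\nu\le n^{-1/2}$. Condition on such a design. Then

$$\big|\|g\|_n^2-\|g\|_\pi^2\big|\le\tfrac12\|g\|_\pi^2+\tfrac1{2n}\|g\|_{\mathcal H}^2\qquad(g\in\mathcal H).\tag{18}$$

Also $\|(C_X+\nu)^{-1}-(\hat C_X+\nu)^{-1}\|\le2\eta_\nu/\nu$. The Davis–Kahan theorem, applied to these resolvents with gap $\frac1{2\nu}-\frac1{3\nu}$, gives

$$\|Q(I-\hat Q)\|\le12\eta_\nu.\tag{19}$$

Write $\hat f_\lambda-f=b+Z$, where $b=(\hat C_Xg_\lambda(\hat C_X)-I)f$. The noise term $Z$ is centred Gaussian with covariance $\sigma^2\hat C_Xg_\lambda(\hat C_X)^2/n$.

*Case $\lambda\ge4E\nu$.* By (3), $|1-zg_\lambda(z)|\ge\frac12$ for $z\le2\nu$. Hence $\|\hat Qf\|_n\le2\|b\|_n$. Also $\|b\|_{\mathcal H}\le E\|f\|_{\mathcal H}$. Using (19) and then (18) twice,

$$\nu^{\beta/2}\le\|Qf\|_\pi\le\|\hat Qf\|_\pi+12\sqrt\nu\,\eta_\nu\|f\|_{\mathcal H}\le C\|b\|_\pi+Cn^{-1/2}.$$

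Since $n\nu^\beta\to\infty$, we get $\|b\|_\pi^2\ge c\nu^\beta$. By the symmetry of $Z$, $\|b+Z\|_\pi\ge\|b\|_\pi$ with probability at least $\frac12$.

*Case $\lambda<4E\nu$.* By (3), $zg_\lambda(z)\ge\frac12$ for $z\ge8E^2\nu$. By (18), (F5) and the min–max principle, $\hat C_X$ has $N\ge c\nu^{-p}$ eigenvalues in this range.

Let $Z_1$ be the component of $Z$ in their eigenspaces. It is symmetric and independent of $Z-Z_1$. So $\|b+Z\|_\pi\ge\|Z_1\|_\pi$ with probability at least $\frac12$. Since $\|Z_1\|_{\mathcal H}^2\le\|Z_1\|_n^2/\nu$ and $n\nu\ge1$, (18) gives

$$\|Z_1\|_\pi^2\ge\tfrac13\|Z_1\|_n^2\ge\frac{\sigma^2}{12n}\chi_N^2.$$

With probability tending to one, this is at least $c\nu^{-p}/n=c\nu^\beta$. ∎

## D Auxiliary Results

**(F1) Extension and interpolation** (Stein, 1970, Chapter VI). One linear operator extends $W^{r,q}(\Omega)$ boundedly to $W^{r,q}(\mathbb R^d)$ for all integers $r\ge0$, uniformly in $1\le q\le\infty$. Mollifying the extension gives two standard consequences for integers $0\le s\le r$. First,

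$$\|f\|_{s,q}\le C\|f\|_{0,q}^{1-s/r}\|f\|_{r,q}^{s/r}.$$

Second, for every $h>0$ one can write $f=f_0+f_1$ with

$$\|f_0\|_{0,q}+h^r\|f_1\|_{r,q}\le Ch^s\|f\|_{s,q}.$$

**(F2) Localized matrices** (Jaffard, 1990; Sun, 2007). Suppose that each ball of radius $h$ contains boundedly many of the points $z_i$. Let $\Gamma$ be symmetric, with $cI\le\Gamma\le CI$ and $|\Gamma_{ii'}|\le C_Nw_h(z_i,z_{i'})^{-N}$ for all $N$. Then $\Gamma^{-1}$ and $\Gamma^{-1/2}$ satisfy decay bounds of the same form. The bounds are uniform over finite matrices with common constants. To see this, apply the theorem to a block-diagonal sum with rescaled and widely separated index sets.

**(F3) Approximation, multipliers and entropy** (DeVore and Lorentz, 1993, Chapter 7; Edmunds and Triebel, 1996).

- Let nested projections be uniformly bounded on $L_q$ and satisfy (4) at order $r$. For $0<s<r$, the norm of $[L_q,W^{r,q}]_{s/r,u}$ is equivalent to $\|(2^{js}\|\Delta_jF\|_{0,q})_j\|_{\ell_u}$.
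- Functions in $C^a$ multiply $W^{r,2}$ boundedly for $0\le r<a$.
- The unit ball of $C^a(\bar\Omega)$ is covered by $2^N$ supremum-norm balls of radius $CN^{-a/d}$.
- An ellipsoid with semi-axes $i^{-b}$, $b>0$, has $e_N\le CN^{-b}$.

**(F4) Bernstein's inequality** (Pinelis and Sakhanenko, 1986). Let $\zeta_1,\dots,\zeta_n$ be independent centred Hilbert-valued variables with $\mathbb E\|\zeta_i\|^l\le\frac12l!\,v^2L^{l-2}$ for all $l\ge2$. With probability at least $1-2e^{-\tau}$, their mean has norm at most $v\sqrt{2\tau/n}+2L\tau/n$.

**(F5) Sobolev kernels.** Let $k$ have order $m$, assume (DEN), and put $p=d/(2m)$. The eigenvalues of $L_\pi$ satisfy $\mu_i\asymp i^{-1/p}$, and $[\mathcal H]^\alpha_\pi$ embeds in $L_\infty$ for $p<\alpha\le1$.

For such $\alpha$ and any sequence $\nu=\nu_n\in[1/n,1]$, Lemma 17 of Fischer and Steinwart (2020) gives

$$\eta_\nu:=\big\|(C_X+\nu)^{-1/2}(\hat C_X-C_X)(C_X+\nu)^{-1/2}\big\|=O_P\Big(\sqrt{\frac{\log n}{n\nu^\alpha}}\Big).$$

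Suppose also that (MOM) holds and $F_*\in[\mathcal G]^\beta_\pi$. Let $0\le\gamma\le1$ and $\gamma<\beta\le2\omega$. Then a spectral algorithm of qualification $\omega$, with $\lambda_n=n^{-1/(\beta+p)}$, satisfies

$$\|\hat F_{\lambda_n}-F_*\|^2_{[\mathcal G]^\gamma_\pi}=O_P\Big(n^{-\frac{\beta-\gamma}{\beta+p}}\Big).$$

This is the upper rate of Li et al. (2024) for RLS and of Meunier et al. (2024) for general filters, applied with $\alpha<\beta+p$.
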